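# Rawlsian Fairness with Unreliable Feedback: Optimal Regret for Every Convex Feedback Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the unreliability of the outcome data from which automated decisions are learned, we study fair linear contextual bandits whose feedback may be heavy-tailed, contaminated or biased, to a different degree in each group. Joseph, Kearns, Morgenstern, Neel and Roth gave an algorithm that, with high probability, never favors a worse individual over a better one, and has regret $\tilde O(d\sqrt{k^3T})$ under sub-Gaussian noise. We determine the optimal fair regret, up to logarithmic factors, for every compact convex model of feedback. Let $\omega_i(1/n)$ be the modulus of continuity that governs the estimation of one quality in group $i$ from $n$ observations. The optimal regret is $T\min\{1,\sqrt d\sum_i\omega_i(k/T)\}$ for stochastic or oblivious contexts, and $T\min\{1,\sqrt d\sum_i\omega_i(dk/T)\}$ for adaptive contexts. In particular, finite variance suffices for the earlier bound, and for a $\sqrt d$ improvement of it when contexts are oblivious. Finally, we show that with heavier tails fairness costs a power of the dimension, even for two groups and i.i.d. contexts.

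## 1 Introduction

A lender who learns from past loans rarely sees a clean measurement of creditworthiness. A few losses are enormous, some records are wrong, and the recorded outcome may be only a proxy for the quantity of interest. These defects can be worse in some groups than in others. They matter especially to a fair lender, who must justify each preference for one applicant over another.

We use the Rawlsian notion of fairness of Joseph, Kearns, Morgenstern, Neel and Roth [12]. On each of $T$ days, one applicant from each of $k$ groups arrives with $d$ features. Quality is an unknown linear function of the features, specific to the group. With high probability, the lender must on no day choose a worse applicant with greater probability than a better one. The main theorem of [12] shows that the algorithm RidgeFair meets this constraint with regret $\tilde O(d\sqrt{k^3T})$, provided that outcomes equal qualities plus centered sub-Gaussian noise. That paper leaves open a factor of $\sqrt d$.

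A later version [13] treats a shared parameter and multiple selections, again with sub-Gaussian noise. For bandits without contexts, [14] shows that fairness can force constant regret per round for $\Omega(k^3)$ rounds. The closest work on fairness with unreliable data is by Zhang and Wang [22]. They allow a total budget of corruptions on top of sub-Gaussian noise, for i.i.d. contexts satisfying margin and covariance conditions.

Without fairness, heavy-tailed bandits have been studied extensively [4, 18, 20, 21], and adaptively chosen action sets are studied in [11]. For fixed action sets and noise with a finite $p$-th moment, Tajdini, Scarlett and Jamieson [19] obtain regret $\tilde O(d^{3/2-1/p}T^{1/p})$, or $\tilde O(\sqrt d\,T^{1/p})$ with few actions. Their lower bounds have smaller exponents of $d$ when $p<2$.

We allow the lender's assumptions about each group to be *any* compact convex set of pairs consisting of a quality and a feedback distribution. Our main result, Theorem 1, says that the optimal fair regret depends on these assumptions only through a classical one-dimensional quantity, the modulus of continuity of Donoho and Liu [8]. The table lists some special cases. Entries are tight up to logarithmic factors when capped at $T$.

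| Feedback | Stochastic or oblivious contexts | Adaptive contexts |
|---|---|---|
| Any convex models | $T\sqrt d\sum_i\omega_i(k/T)$ | $T\sqrt d\sum_i\omega_i(dk/T)$ |
| Finite variance | $\sqrt{dk^3T}$ | $d\sqrt{k^3T}$ |
| Finite $p$-th moment, $1<p\le2$ | $k^{2-1/p}\sqrt d\,T^{1/p}$ | $k^{2-1/p}d^{3/2-1/p}T^{1/p}$ |
| Finite variance, bias $b$, contamination $\alpha$ | $\sqrt{dk^3T}+k\sqrt d(b+\sqrt\alpha)T$ | $d\sqrt{k^3T}+k\sqrt d(b+\sqrt\alpha)T$ |

Thus the estimation errors of the groups *add*, and each is magnified by $\sqrt d$. A bias of $b$ in the records costs an unconstrained lender $O(b)$ per day, but costs a fair lender about $k\sqrt d\,b$.

Several of our tools are borrowed. Chained confidence intervals come from [12, 14], and the Bayesian approach to fairness lower bounds from [14]. Lemma 2 is a version of the duality theorem of Polyanskiy and Wu [17]. Our algorithm uses the layered samples of [2, 7], leverage-based sample selection as in [6], and clipped regression as in [18, 21], analyzed by Catoni's method [5]. Nearly orthogonal features were used to amplify misspecification in [9, 15]. Our contribution is the characterization itself, and in particular lower bounds that hold for every convex model, in every parameter regime, at a constant failure probability.

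## 2 Definitions: Feedback, Learning and Fairness

Throughout, $k,d\ge2$. Feedback takes values in a Polish space, and $Pg$ denotes the expectation of $g$ under a distribution $P$.

**Definition 1 (Feedback model).** A *feedback model* is a convex set $\mathcal M$ of pairs $(\mu,P)$, with $\mu\in[-1,1]$ and $P$ a distribution, in which every $\mu\in[-1,1]$ occurs. We assume that $\mathcal M$ is compact, using the weak topology on distributions.

Membership $(\mu,P)\in\mathcal M$ means that an individual of quality $\mu$ may produce feedback with law $P$. For two distributions, set
$$\bar P=\frac{P+P'}2,\qquad \phi=\frac{d(P-P')}{d(P+P')},\qquad \Delta(P,P')=\bar P\phi^2\in[0,1].$$
This is Le Cam's divergence, which is within a constant factor of the squared Hellinger distance. The *modulus* of $\mathcal M$ is
$$\omega(u)=\sup\Big\{\frac{\mu-\mu'}2:\ (\mu,P),(\mu',P')\in\mathcal M,\ \Delta(P,P')\le u\Big\}.$$

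As a running example, fix $p\in(1,2]$ and $b,\alpha\in[0,1]$. Let $\mathcal M(p,b,\alpha)$ consist of the pairs $(\mu,(1-\alpha)P_0+\alpha P_1)$ with $P_0|Y|^p\le2^p$, $|P_0Y-\mu|\le b$, and $P_1$ arbitrary on $[-\infty,\infty]$. We verify in the supplement that, for $u\le1$ and $q=1-1/p$,
$$\max\{b,\alpha^q,u^q\}\le\omega(u)\le b+9(u+\alpha)^q.\tag{1}$$
The noise assumption of [12] is contained in $\mathcal M(2,0,0)$.

Group $i\in[k]$ has a known feedback model $\mathcal M_i$ with modulus $\omega_i$, and an unknown $\beta_i\in\mathbb R^d$ with $\|\beta_i\|\le1$. In round $t$, the environment presents contexts $x_{t,i}$ of norm at most $1$, whose qualities are $\mu_{t,i}=\beta_i\cdot x_{t,i}$. It also chooses hidden laws $P_{t,i}$ with $(\mu_{t,i},P_{t,i})\in\mathcal M_i$.

As in [12], the algorithm maps the history and the current contexts to a distribution $\pi_t$ on $[k]$. It draws $i_t\sim\pi_t$ and observes $Y_t\sim P_{t,i_t}$. Its regret is $\sum_{t\le T}(\max_i\mu_{t,i}-\mu_{t,i_t})$.

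We consider three nested classes of environments.

- *Stochastic:* the contexts $x_{t,i}\sim\mathcal D_i$ are all independent, and $P_{t,i}$ is a fixed function of $i$ and $x_{t,i}$.
- *Oblivious:* all contexts and laws are chosen, possibly at random, before play begins.
- *Adaptive:* contexts and laws may depend on past choices and feedback.

**Definition 2 (Fairness, [12]).** Round $t$ is *unfair* if $\mu_{t,i}>\mu_{t,j}$ and $\pi_{t,i}<\pi_{t,j}$ for some $i,j$. An algorithm is *$\delta$-fair* for a class of environments if, for all parameters and every environment in the class, the probability that some round is unfair is at most $\delta$.

## 3 A Provably Fair Algorithm with Optimal Regret

The *minimax fair regret* of a class is the infimum, over algorithms that are $\delta$-fair for it, of the worst-case expected regret in the class.

**Theorem 1.** *For all $k,d\ge2$, $T\ge1$, $0<\delta\le10^{-5}$ and all feedback models $\mathcal M_1,\dots,\mathcal M_k$, the minimax fair regret is*
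$$\tilde\Theta\Big(T\min\Big\{1,\ \sqrt d\sum_{i=1}^k\omega_i\Big(\frac kT\Big)\Big\}\Big)$$
*for stochastic environments and for oblivious environments. For adaptive environments it is*
$$\tilde\Theta\Big(T\min\Big\{1,\ \sqrt d\sum_{i=1}^k\omega_i\Big(\frac{dk}T\Big)\Big\}\Big).$$

**Remark.** The upper bounds hide a factor $O(\ln(kT/\delta))$ and the lower bounds a factor $O(\ln^2(ekT))$. All constants are absolute, and in particular do not depend on the models. The special cases in the table follow from (1).

We prove the upper bounds in this section and the lower bounds in Section 4.

### 3.1 Scores

We need two consequences of convexity, whose proofs are in the supplement. The first shows, among other things, that a model which is hard to estimate somewhere is hard to estimate throughout $[-1/2,1/2]$.

**Lemma 1.** *Let $\mathcal M$ be a feedback model and $u>0$.*

*(a) The modulus is nondecreasing, equals $1$ on $[1,\infty)$, and satisfies $\omega(au)\le\sqrt a\,\omega(u)$ for $a\ge1$. Hence $\omega(u)\ge\sqrt u$ for $u\le1$.*

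*(b) If $|m|\le1/2$ and $0\le\gamma\le\omega(u)/5$, there are a distribution $Q$ and a function $\phi$ with $|\phi|\le1$, $Q\phi=0$ and $Q\phi^2\le u$, such that $(m+s\gamma,(1+s\phi)Q)\in\mathcal M$ for all $|s|\le1$.*

The second turns arbitrary feedback into a numerical *score* with controlled bias and second moment.

**Lemma 2 (After [17]).** *Let $0<u\le1$ and $w=\omega(u)$. There is a function $g$ with $|g|\le5w/u$ such that every $(\mu,P)\in\mathcal M$ satisfies*
$$|Pg-\mu|\le3w,\qquad Pg^2\le25w^2/u.$$

In general the score is obtained by duality, and we make no claim about the time needed to find it. For $\mathcal M(p,b,\alpha)$, a clipped reward has these properties up to constants (Section 5.2).

### 3.2 ScoreChaining

The algorithm narrows the set of candidates through levels of increasing accuracy, each with its own data. It stops narrowing when the total width of the remaining confidence intervals is too large for the current level. It stores only informative contexts, which limits the bias that can accumulate.

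For $\delta\in(0,1)$, let $\Lambda_0=\ln(64kT^2/\delta)$. Set $\Lambda=\Lambda_0$ for oblivious environments and $\Lambda=\Lambda_0+d\ln(21T^3)$ for adaptive ones. Define
$$n=T/k,\qquad u=\Lambda/n,\qquad w_i=\omega_i(u),\qquad \sigma_i=5w_i/\sqrt u,\qquad c_i=20w_i\sqrt n,$$
$$D=2d\ln(1+T)+\Lambda_0,\qquad \varepsilon=20\sqrt{2D}\sum_iw_i,\qquad H=\lfloor\log_2(1/\varepsilon)\rfloor.$$
If $H<1$, the algorithm always plays uniformly. Otherwise $u<1$ by Lemma 1(a), and we let $g_i$ be the score that Lemma 2 gives for $\mathcal M_i$.

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$. For a collection $\Psi$ of pairs $(x_s,y_s)$ from group $i$, put $V=I+\sum_\Psi x_sx_s^\top$ and define
$$\nu(x)=\sqrt{x^\top V^{-1}x},\qquad z(x)=\frac{\sqrt\Lambda}{\sigma_i\nu(x)}V^{-1}x,\qquad \hat y(x)=\frac{\sigma_i\nu(x)}{\sqrt\Lambda}\sum_\Psi\psi\big((z(x)\cdot x_s)\,y_s\big),$$
with $\hat y(0)=0$. Two intervals are *chained* if they are joined by a sequence of overlapping intervals.

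> **procedure** ScoreChaining($\delta,T$)
>
> Initialize $\Psi_i^\ell=\emptyset$ for $i\in[k]$ and $\ell\in[H]$. In each round $t$:
>
> 1. Let $S=[k]$.
> 2. For $\ell=1,\dots,H$:
>    - For $i\in S$, compute $\nu_i=\nu(x_{t,i})$ from $\Psi_i^\ell$.
>    - If $\sum_{i\in S}c_i\nu_i>2^{-\ell}$, *stop at level $\ell$* and go to step 3.
>    - For $i\in S$, form the closed interval $\hat y(x_{t,i})\pm c_i\nu_i$ from $\Psi_i^\ell$.
>    - Keep in $S$ the groups chained to an interval with highest upper endpoint.
> 3. Choose $i_t$ uniformly from $S$ and observe $Y_t$.
> 4. If the round stopped at level $\ell$ and $\nu_{i_t}^2\ge D/n$, add $(x_{t,i_t},g_{i_t}(Y_t))$ to $\Psi_{i_t}^\ell$.

Figure 1: ScoreChaining, a fair algorithm for arbitrary feedback models.

**Theorem 2.** *In every environment of the class for which $\Lambda$ was set, with probability at least $1-\delta$, ScoreChaining has no unfair round and has regret at most*
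$$400\,T\sqrt{2D}\,\sum_{i=1}^k\omega_i(k\Lambda/T).$$

The proof uses Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^a$ with probability at most $e^{-a}$. It also uses the following known bound.

**Theorem 3 (From [1], Lemmas 10 and 11).** *If $x_1,\dots,x_m\in\mathbb R^d$ have norm at most $1$ and $V_s=I+\sum_{j<s}x_jx_j^\top$, then $\sum_{s\le m}x_s^\top V_s^{-1}x_s\le2d\ln(1+m/d)$.*

*Proof of Theorem 2.* The claimed bound is $20\varepsilon T$. If $H<1$, then $\varepsilon>1/2$, and uniform play is fair with regret at most $2T$. So assume $H\ge1$. Then
$$4\le\Lambda<n\le T,\qquad H\le T,\qquad w_i\sqrt n\ge1,\qquad 5\le\sigma_i\le5\sqrt T,\qquad |g_i|\le5T.$$
Every stored context contributes at least $D/n$ to the sum in Theorem 3. Hence $|\Psi_i^\ell|\le n$ at all times.

**Concentration.** Fix $i$ and $\ell$, and drop these indices. Let $m_s=P_{s,i}g_i$ be the conditional mean of the score $y_s$. For $z\in\mathbb R^d$, put
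$$A(z)=\sum_\Psi\big[\psi((z\cdot x_s)y_s)-(z\cdot x_s)m_s\big],\qquad B(z)=\sigma^2\sum_\Psi(z\cdot x_s)^2.$$
Note that $B(z(x))\le\Lambda$ and $\|z(x)\|\le\sqrt\Lambda/\sigma\le\sqrt T$. We claim that, with probability at least $1-\delta/2$, every estimate computed at a nonzero context satisfies
$$|A(z(x))|\le3\Lambda.\tag{2}$$
For every real $y$ we have $e^{\psi(y)}\le1+y+y^2$. So for each fixed real $a$, Lemma 2 gives
$$P_{s,i}\,e^{\pm\psi(ag_i)}\le\exp(\pm am_s+a^2\sigma^2).\tag{3}$$

*Oblivious environments.* Condition on the contexts and laws. Draw in advance independent uniform variables $U_t$ that implement step 3. Also draw independent copies $Y_{t,i}^\ell\sim P_{t,i}$ for $\ell\le H+1$. Reveal copy $\ell$ when a round stops at level $\ell$, and copy $H+1$ when it does not stop. This leaves the law of the process unchanged.

Induction on $\ell$, and then on $t$, shows that the $U_t$ and the copies of levels below $\ell$ determine which rounds reach level $\ell$, their candidate sets on arrival, and which rounds are stored there. Indeed, reaching level $\ell$ uses only lower levels, and the decisions to stop and store at level $\ell$ use its stored contexts but none of its scores.

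Condition on these variables. For each estimate computed at level $\ell$, the vector $z(x)$ and the stored contexts are now fixed, and the stored scores are independent with their original laws. By (3) and Markov's inequality, $|A(z(x))|\le B(z(x))+\Lambda\le2\Lambda$ except with probability $2e^{-\Lambda_0}$. A union bound over at most $kTH$ estimates gives (2).

*Adaptive environments.* The decision to store a round is determined before its feedback is drawn. So for fixed $z$, (3) makes $e^{\pm A(z)-B(z)}$ supermartingales in time. Take a $1/(10T^2)$-net of the ball of radius $\sqrt T$ with at most $(21T^3)^d$ points. By Ville's inequality, except with probability $2kHe^{-\Lambda_0}\le\delta/2$, we have $|A(z')|\le B(z')+\Lambda$ for all net points, groups, levels and times.

Let $z'$ be the net point nearest to $z(x)$. Since $|y_s|\le5T$ and $|m_s|\le4$, we have $|A(z(x))-A(z')|\le1$. Since $\sigma\le5\sqrt T$, we have $\sqrt{B(z')}\le\sqrt\Lambda+1/2$. As $\Lambda\ge4$, these inequalities imply (2).

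**Validity of the intervals.** Write $m_s=\beta\cdot x_s+b_s$, where $|b_s|\le3w$. Then
$$\hat y(x)-\beta\cdot x=\frac{\sigma\nu(x)}{\sqrt\Lambda}A(z(x))-x^\top V^{-1}\beta+\sum_\Psi(x^\top V^{-1}x_s)\,b_s.$$
Under (2), the first term is at most $15w\sqrt n\,\nu(x)$ in absolute value. The second is at most $\nu(x)\le w\sqrt n\,\nu(x)$. The third is at most $3w\sqrt n\,\nu(x)$, by Cauchy–Schwarz and $|\Psi|\le n$. So every computed interval contains the true quality.

**Fairness.** Each discarded interval lies strictly below all intervals retained at that level. Every discarded individual is therefore worse than every member of the final set $S$, and uniform play on $S$ is fair.

**Regret.** After level $\ell$ is passed, the retained intervals form a connected set of length at most $2\cdot2^{-\ell}$. Thus a round that stops at level $\ell$ has regret at most $4\cdot2^{-\ell}$; for $\ell=1$ this holds because qualities lie in $[-1,1]$. A round that does not stop has regret at most $2\cdot2^{-H}\le4\varepsilon$.

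Let $Z_{t,i}^\ell=\nu_i^2$ if round $t$ stops at level $\ell$ with $i\in S$ and $\nu_i^2\ge D/n$, and let $Z_{t,i}^\ell=0$ otherwise. The variables $X_t=Z_{t,i}^\ell\mathbf 1\{i_t=i\}$ lie in $[0,1]$ and sum to at most $2d\ln(1+T)$, by Theorem 3. Just before $i_t$ is drawn, the conditional mean of $X_t$ is at least $Z_{t,i}^\ell/k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_t(Z_{t,i}^\ell/(2k)-X_t)$ is a supermartingale. So, except with probability $kHe^{-\Lambda_0}\le\delta/2$,
$$\sum_tZ_{t,i}^\ell\le2kD\quad\text{for all }i,\ell.\tag{4}$$

Let $C=\sum_ic_i$, so that $C^2D/n=\varepsilon^2/2\le4^{-\ell}/2$ for $\ell\le H$. If round $t$ stops at level $\ell$, Cauchy–Schwarz gives
$$4^{-\ell}<C\sum_{i\in S}c_i\nu_i^2\le\frac{4^{-\ell}}2+C\sum_ic_iZ_{t,i}^\ell.$$
By (4), at most $4^{\ell+1}C^2kD=2\cdot4^\ell\varepsilon^2T$ rounds stop at level $\ell$. The total regret is at most
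$$4\varepsilon T+\sum_{\ell=1}^H8\cdot2^\ell\varepsilon^2T\le20\varepsilon T.\qquad\square$$

For the upper bounds in Theorem 1, run the algorithm with $\min\{\delta,1/T\}$ in place of $\delta$. The failure event then contributes at most $2$ to the expected regret. By Lemma 1(a), $\omega_i(k\Lambda/T)$ is at most $\sqrt\Lambda\,\omega_i(k/T)$ in the oblivious case and at most $\sqrt{\Lambda/d}\,\omega_i(dk/T)$ in the adaptive case. Finally, regret never exceeds $2T$.

## 4 The Cost of Fairness

We now show that ScoreChaining is optimal up to logarithmic factors for every choice of feedback models.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds under the hypotheses of Theorem 1.*

*(a) Every algorithm that is $\delta$-fair for stochastic environments has, in some stochastic environment, expected regret at least*
$$cT\min\Big\{1,\ \frac{\sqrt d}{\ln^2(ekT)}\sum_i\omega_i(k/T)\Big\}.$$

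*(b) If the algorithm is $\delta$-fair for adaptive environments, the same holds with $\omega_i(dk/T)$ in place of $\omega_i(k/T)$.*

*Proof Sketch:* We tie half of the groups at the top, so that a fair algorithm can sample each remaining group only $O(T/k)$ times. The remaining groups form a ladder below them, and each has a hidden direction. A typical context has correlation about $1/\sqrt d$ with that direction, too little for the feedback to reveal it. A context aligned with the direction moves $\sqrt d$ times farther and passes its neighbor on the ladder. The algorithm cannot recognize such contexts, so it must usually treat all neighbors equally. $\square$

The full proof occupies Sections 4.1–4.3. The algorithm parameters of Section 3.2 are no longer in use.

### 4.1 A Ladder of Groups

Put $\lambda=100\ln(ekT)$, $d'=d-1$ and $r=\lceil k/2\rceil$. The construction has three inputs: numbers $u,\rho\in(0,1]$ and a finite set $\mathcal Z=-\mathcal Z$ of unit vectors in $\mathbb R^{d'}$.

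**Qualities.** Relabel the groups so that $\omega_1(u)\ge\dots\ge\omega_k(u)$. Call groups $1,\dots,r$ *rungs* and the others *anchors*. For rungs, let $\epsilon_i=\kappa\,\omega_i(u)$, where $\kappa$ is the largest number satisfying $\kappa\le1/(5\lambda\rho)$ and $W:=\sum_{i\le r}\epsilon_i\le1/4$. Then
$$W\ge\min\Big\{\frac14,\ \frac1{10\lambda\rho}\sum_{i=1}^k\omega_i(u)\Big\}.\tag{5}$$
Set $m_1=-\epsilon_1/2$ and $m_{i+1}=m_i-\epsilon_i/2$ for $i<r$. Since the $\epsilon_i$ are nonincreasing, $iW/(2r)\le|m_i|\le W$. For anchors, set $m_i=\epsilon_i=0$.

Draw all $\theta_i$ and $z_{t,i}$ independently and uniformly from $\mathcal Z$, and let
$$x_{t,i}=\tfrac12(1,z_{t,i}),\qquad\beta_i=2(m_i,\epsilon_i\theta_i),\qquad\text{so that}\quad\mu_{t,i}=m_i+\epsilon_i\,\theta_i\cdot z_{t,i}.$$
Both vectors have norm at most $1$.

**Feedback.** For rung $i$, take $(Q_i,\phi_i)$ from Lemma 1(b) with $m=m_i$ and $\gamma=\lambda\rho\epsilon_i$. Let $s(v,z)=v\cdot z/(\lambda\rho)$ if $|v\cdot z|\le\rho$, and $s(v,z)=0$ otherwise.

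An individual from rung $i$ is *exceptional* if $|\theta_i\cdot z_{t,i}|>\rho$. All other individuals from rung $i$ have feedback law $(1+s(\theta_i,z_{t,i})\phi_i)Q_i$, which the model allows for their quality. Exceptional individuals and anchors use any fixed allowed law for their quality. Each value of $\theta=(\theta_i)$ defines a stochastic environment. Probabilities below include the draw of $\theta$.

**Edges.** Call $(i,j)$ an *edge* if $j=i+1\le r$, or if $i=1$ and $j$ is an anchor. Every edge has $|m_i-m_j|=\epsilon_i/2$ and $\epsilon_j\le\epsilon_i$.

The edges form a spanning tree. So whenever $\pi_t$ is not uniform, we can select by a fixed rule a *witness* $(i,j,\zeta)$, consisting of an edge and a sign with $\zeta(\pi_{t,j}-\pi_{t,i})>0$. For any such triple, the round is unfair if
$$\zeta\,\theta_i\cdot z_{t,i}\ge\tfrac78,\qquad\text{and either $j$ is an anchor or }\ \zeta\,\theta_j\cdot z_{t,j}\le\tfrac18.\tag{6}$$
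Indeed, (6) gives $\zeta(\mu_{t,i}-\mu_{t,j})\ge\epsilon_i(\frac78-\frac12-\frac18)>0$.

**Lemma 3.** *If the expected number of non-uniform rounds is at most $T/4$, then for some $\theta$ the expected regret is at least $TW/32$.*

*Proof.* Anchors have quality $0$. A uniform round therefore has conditional expected regret at least $\frac1k\sum_{i\le r}|m_i|\,\mathbf 1\{\theta_i\cdot z_{t,i}\le0\}$. Each indicator equals $1$ with probability at least $1/2$. So the expected regret is at least $(T/2-T/4)\frac1k\sum_{i\le r}|m_i|$, and $\frac1k\sum_{i\le r}|m_i|\ge(r+1)W/(4k)\ge W/8$. $\square$

Let $\mathcal F_t$ be generated by the history before round $t$ and the contexts of round $t$. Let $N_{t,i}$ count the selections of rung $i$ before round $t$, and define
$$L_{t,i}(v)=\prod_{t'<t:\ i_{t'}=i}\big(1+s(v,z_{t',i})\,\phi_i(Y_{t'})\big).$$
Among values of $\theta$ for which no exceptional individual has been chosen, the likelihood of the observations is proportional to $\prod_{i\le r}L_{t,i}(\theta_i)$. Call round $t$ *flat* if $|\ln L_{t,i}(v)|\le1$ for all rungs $i$ and all $v\in\mathcal Z$. This event belongs to $\mathcal F_t$.

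**Lemma 4.** *Let $\tau$ be a stopping time for $(\mathcal F_t)$ such that $\pi_{t,i}\le2/k$ for all rungs $i$ and all $t<\tau$. Put $\bar n=4T/k+\lambda$ and $u_0=\min\{1,k/T\}/16$.*

*(a) Except with probability $ke^{-\lambda}$, $N_{t,i}\le\bar n$ for all rungs $i$ and all $t\le\min\{\tau,T\}$.*

*(b) Suppose $u=u_0$ and $|\mathcal Z|\le2000T$. Except with probability $0.01$, every round $t\le\min\{\tau,T\}$ before which no exceptional individual was chosen is flat.*

*Proof.* The number $N$ of selections of a rung before $\tau$ satisfies $\mathbb Ee^N\le e^{2(e-1)T/k}\le e^{4T/k}$. Markov's inequality gives (a).

For (b), condition on $\theta$ and fix $i$ and $v$. When a non-exceptional individual from rung $i$ is chosen, $\pm\lambda\ln L_{t,i}(v)$ changes by $\xi=\pm\lambda\ln(1+s\phi_i(Y))$, where $Y\sim(1+s'\phi_i)Q_i$ and $|s|,|s'|\le1/\lambda\le0.01$. We have $|\mathbb E\phi_i|\le u/\lambda$ and $\mathbb E\phi_i^2\le1.01u$. The inequality $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$ gives $|\xi|\le1.01|\phi_i|$ and $\mathbb E\xi\le0.03u$. Hence
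$$\mathbb Ee^\xi\le1+\mathbb E\xi+\mathbb E\xi^2\le e^{2u}.$$
So $L_{t,i}(v)^{\pm\lambda}e^{-2uN_{t,i}}$, set to zero once an exceptional individual has been chosen, is a supermartingale. Apply Ville's inequality and (a). Except with probability $ke^{-\lambda}+4000kTe^{-\lambda/2}\le0.01$, all the rounds in question satisfy $\lambda|\ln L_{t,i}(v)|\le2u_0\bar n+\lambda/2\le\lambda$. $\square$

### 4.2 Stochastic Environments

**Proof of Theorem 4(a) and (b) when $d'<1024\lambda$.** Take $\mathcal Z=\{\pm e_1\}$, $\rho=1$ and $u=u_0$. Nobody is exceptional. Let $\tau$ be the first round that is non-uniform or not flat.

Suppose round $\tau$ is flat. Given $\mathcal F_\tau$, the $\theta_i$ are independent and take each value with probability at least $1/(1+e^2)>1/9$. The witness then satisfies (6) with conditional probability at least $1/81$. Fairness and Lemma 4 give $\mathbb P(\tau\le T)\le81\delta+0.01<1/4$.

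Lemma 3 and (5) now prove both parts, because Lemma 1(a) gives
$$\sqrt d\,\omega_i(k/T)\le\sqrt d\,\omega_i(dk/T)\le d\,\omega_i(k/T)\le4100\,\lambda\,\omega_i(u_0).\qquad\square$$

From now on, assume $d'\ge1024\lambda$ and take $\rho=\sqrt{2\lambda/d'}<1/8$. By Hoeffding's inequality, independent uniform points $v,z$ of the cube $\{\pm1/\sqrt{d'}\}^{d'}$ satisfy
$$\mathbb P(|v\cdot z|>\rho)\le2e^{-\lambda}.\tag{7}$$

**Proof of Theorem 4(a) when $d'\ge1024\lambda$.** Let $M=1000T$. By (7) and a union bound, there are $M$ unit vectors whose pairwise inner products are at most $\rho$ in absolute value. Let $\mathcal Z$ consist of these vectors and their negatives, and take $u=u_0$. An individual from rung $i$ is exceptional exactly when $z_{t,i}=\pm\theta_i$.

We view each non-uniform round as a bet against one value of one $\theta_i$. To record these bets, maintain sets $B_{t,i}\subseteq\mathcal Z$ for the rungs, initially empty. After round $t$:

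- if rung $i$ was chosen, add $z_{t,i}$ and $-z_{t,i}$ to its set;
- if the round had witness $(i,j,\zeta)$, add $\zeta z_{t,i}$ to the set of rung $i$.

Thus $\sum_i|B_{t,i}|\le3T$. Let $C_t$ be the event that $\theta_i\notin B_{t,i}$ for every rung. On $C_t$, no exceptional individual has been chosen. Conditionally on $\mathcal F_t$ and $C_t$, the rungs' directions are therefore independent, with probabilities proportional to $L_{t,i}$ on $\mathcal Z\setminus B_{t,i}$. In a flat round this gives
$$\frac1{15M}\le\mathbb P(\theta_i=v\mid\mathcal F_t,C_t)\le\frac8M\qquad\text{for }v\notin B_{t,i}.\tag{8}$$

Let $\tau$ be the first round that is not flat or gives some rung probability greater than $2/k$. Call round $t$ *live* if $t<\tau$ and $C_t$ holds. The first round $t\le T$ that is not live, if there is one, arises in one of three ways.

1. *Round $t-1$ is live and $C_t$ fails.* Each round adds at most three vectors. They are determined by the observations and the algorithm's draw, and that draw carries no further information about $\theta$. By (8), this case has probability at most $24T/M=0.024$.
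2. *$C_t$ holds, $t=\tau$, and the round is not flat.* By Lemma 4, this has probability at most $0.01$.
3. *$C_t$ holds, $t=\tau$, the round is flat, and $\pi_{t,i}>2/k$ for some rung $i$.* There are $\lfloor k/2\rfloor$ anchors, so one of them receives less probability than $i$. By (8), with conditional probability at least $1/2$ the individual from rung $i$ is not exceptional. That individual then has negative quality, and the round is unfair. So this case has probability at most $2\delta$.

Next we count the live non-uniform rounds. Call a witness $(i,j,\zeta)$ *fresh* if $\zeta z_{t,i}\notin B_{t,i}$. The sets $B_{t,i}$ are determined before the contexts of round $t$ are drawn. So round $t$ has a witness that is not fresh with probability at most $6T/(2M)=0.003$.

Suppose round $t$ is live and has a fresh witness. By (8) and conditional independence, with conditional probability at least
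$$\frac1{15M}\Big(1-\frac{16}M\Big)\ge\frac1{16M}$$
we have $\theta_i=\zeta z_{t,i}$ while the individual from group $j$ is not exceptional. Then (6) holds and the round is unfair. Moreover $C_{t+1}$ fails, so these events are disjoint for different $t$. Fairness therefore implies
$$\sum_t\mathbb P(\text{round $t$ is live and has a fresh witness})\le16M\delta\le0.16\,T.$$

Altogether, the expected number of non-uniform rounds is at most
$$(0.024+0.01+2\delta+0.003+0.16)\,T<T/4.$$
Lemma 3 and (5) finish the proof, since $1/(\lambda\rho)=\sqrt{d'/2}\,\lambda^{-3/2}$ and $\omega_i(u_0)\ge\omega_i(k/T)/4$. $\square$

### 4.3 Adaptive Environments

An adaptive environment can search exponentially many contexts for one that is treated unfairly. This lets us make the feedback $d$ times more informative and still force uniform play.

We use concentration on the cube. Let $B$ be a nonempty subset of the $d'$-dimensional cube, and let $B'$ consist of the points at Hamming distance more than $d'/16$ from $B$. Under the uniform measure,
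$$\mathbb P(B)\,\mathbb P(B')\le e^{-d'/256}.\tag{9}$$
To see this, let $a$ be the mean distance to $B$. Changing one coordinate changes the distance by at most $1$, so the bounded differences inequality [16] gives $\mathbb P(B)\le e^{-2a^2/d'}$ and $\mathbb P(B')\le e^{-2(d'/16-a)_+^2/d'}$. Multiplying these bounds proves (9).

**Proof of Theorem 4(b) when $d'\ge1024\lambda$.** Take $\mathcal Z=\{\pm1/\sqrt{d'}\}^{d'}$ and $u=\min\{1,dk/T\}/16$, and run the algorithm on the ladder.

Let $F$ be the event that, in every round, the algorithm's response to its actual history would be fair for *every* tuple of current contexts from $\mathcal Z^k$. Then $\mathbb P(F)\ge1-\delta$. Indeed, for each $\theta$, an adaptive environment can imitate the stochastic one until an unfair tuple first exists, and then present that tuple.

Let $\tau$ be the first non-uniform round. Let $G$ be the event that nobody is exceptional and the conclusion of Lemma 4(a) holds. By (7), $\mathbb P(G)\ge1-3kTe^{-\lambda}$.

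Fix a round $t$, an edge $(i,j)$ and a sign $\zeta$. Let $B$ be the set of $z\in\mathcal Z$ such that replacing $z_{t,i}$ by $z$, with the history and other contexts unchanged, would give $\zeta(\pi_{t,j}-\pi_{t,i})>0$. Define
$$K=\{z_{t,i}\in B,\ \text{and }\zeta\theta_i\text{ is at Hamming distance more than }d'/16\text{ from }B\}.$$
If $F\cap G$ holds and $\tau=t$ has witness $(i,j,\zeta)$, then $K$ holds. Otherwise some $z\in B$ would have $\zeta\theta_i\cdot z\ge7/8$, and (6) would contradict $F$.

Let $\mathbb P_0$ be the law of the process in which rung $i$ always gives feedback from $Q_i$. Under $\mathbb P_0$, the variables $\theta_i$, $z_{t,i}$ and $B$ are independent. So (9) gives $\mathbb P_0(K)\le e^{-d'/256}$.

Moreover, $Q_i(1+s\phi_i)^2\le e^{u/\lambda^2}$ for $|s|\le1/\lambda$. Hence $L_{t,i}(\theta_i)^2e^{-uN_{t,i}/\lambda^2}$ is a $\mathbb P_0$-supermartingale, and
$$\mathbb E_0\big[L_{t,i}(\theta_i)^2\,\mathbf 1\{N_{t,i}\le\bar n\}\big]\le e^{u\bar n/\lambda^2}\le e^{d'/512},$$
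where we used $u\bar n\le(4d+\lambda)/16\le d'$.

As long as no exceptional individual from rung $i$ has been chosen, $L_{t,i}(\theta_i)$ is the density of $\mathbb P$ with respect to $\mathbb P_0$ on the information generated by $\theta$ and $\mathcal F_t$. By Cauchy–Schwarz,
$$\mathbb P\big(F\cap G,\ \tau=t\text{ with witness }(i,j,\zeta)\big)\le\sqrt{e^{d'/512}\,e^{-d'/256}}\le e^{-\lambda}.$$
Summing over at most $2kT$ choices gives $\mathbb P(\tau\le T)\le\delta+5kTe^{-\lambda}<1/4$. Lemma 3 and (5), together with $\omega_i(u)\ge\omega_i(dk/T)/4$, complete the proof of Theorem 4, and hence of Theorem 1. $\square$

### 4.4 Comparison with Unconstrained Algorithms

To see how much of this regret is due to fairness, we need an unconstrained benchmark. The following adaptation of Exp4.P [3] is proved in the supplement. We do not claim that its dependence on $k$ is optimal.

**Proposition 1.** *Without the fairness constraint, some algorithm has expected regret $O\big(T\max_i\omega_i(k^2d\ln(3T)/T)\big)$ in every adaptive environment.*

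Consider two groups with model $\mathcal M(p,0,0)$, and let $T\ge d^{p/(2p-2)}$. An unconstrained algorithm achieves regret $\tilde O(d^{1-1/p}T^{1/p})$, while a fair algorithm needs $\tilde\Omega(\sqrt d\,T^{1/p})$ even in stochastic environments. Fairness therefore costs a factor $\tilde\Omega(d^{1/p-1/2})$, which is a positive power of the dimension for every $p<2$.

## 5 Supplement

### 5.1 Proofs of the Convexity Lemmas

For $(\mu,P),(\mu',P')\in\mathcal M$, write $\bar\mu=(\mu+\mu')/2$ and $\gamma_0=(\mu-\mu')/2$. With $\bar P$ and $\phi$ as in Section 2, convexity gives
$$(\bar\mu+s\gamma_0,\ (1+s\phi)\bar P)\in\mathcal M\qquad\text{for }|s|\le1.\tag{10}$$

*Proof of Lemma 1.* (a) Monotonicity is immediate. We have $\omega=1$ on $[1,\infty)$ because $\Delta\le1$ and the qualities $\pm1$ occur. The members of (10) at $s$ and $-s$ have half-gap $s\gamma_0$ and divergence $s^2\Delta(P,P')$. Taking $s=a^{-1/2}$ proves the scaling inequality.

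(b) Choose a pair with $\Delta(P,P')\le u$ and $\gamma_0\ge\frac45\omega(u)$. Since $\mu''=(4m-\bar\mu)/3$ lies in $[-1,1]$, the model contains some $(\mu'',P'')$. Put
$$Q=\tfrac14\bar P+\tfrac34P'',\qquad \tilde\phi=\tfrac14\,\phi\,\frac{d\bar P}{dQ}.$$
As $\frac14\,d\bar P/dQ\le1$, we have $|\tilde\phi|\le1$ and $Q\tilde\phi^2\le u$. Also $Q\tilde\phi=0$. Mixing (10) with $(\mu'',P'')$ shows that $(m+s\gamma_0/4,(1+s\tilde\phi)Q)\in\mathcal M$. Multiplying $\tilde\phi$ by $4\gamma/\gamma_0\le1$ gives the required function. $\square$

*Proof of Lemma 2.* We use Fan's minimax theorem [10] in the following form. If $X$ is compact and convex, $\mathcal G$ is convex, and $\Phi:X\times\mathcal G\to\mathbb R$ is continuous and concave in its first argument and convex in its second, then $\inf_{\mathcal G}\sup_X\Phi=\sup_X\inf_{\mathcal G}\Phi$.

Take $X=\mathcal M\times\mathcal M$, let $\mathcal G$ be the bounded continuous functions, and set
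$$\Phi=\frac{(\mu-Pg)-(\mu'-P'g)}2+\frac u{4w}\bar Pg^2=\gamma_0-\bar P(\phi g)+\frac u{4w}\bar Pg^2.$$
This is affine and continuous on $X$ and convex in $g$. Since $\mathcal G$ is dense in $L^2(\bar P)$, we have $\inf_g\Phi=\gamma_0-wa$, where $a=\Delta(P,P')/u$. Lemma 1(a) gives $\gamma_0\le w\max\{1,\sqrt a\}$, so this infimum is at most $w$. Hence some $g$ has $\Phi\le2w$ on all of $X$.

Taking the two pairs equal gives $Pg^2\le8w^2/u$ throughout $\mathcal M$. Dropping the quadratic term shows that $\mu-Pg$ ranges over an interval of length at most $4w$. After adding a constant to $g$, we therefore have $|Pg-\mu|\le2w$ and variance at most $8w^2/u$. Because $\sqrt u\le w\le1$, the second moment is at most $8w^2/u+9\le17w^2/u$.

Finally, clip $g$ to $[-J,J]$ with $J=5w/u$. Since $(|y|-J)_+\le y^2/(4J)$, this changes its mean by at most $17w/20$, and it does not increase the second moment. $\square$

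### 5.2 Proof of the Modulus Bounds (1)

The set $\mathcal M(p,b,\alpha)$ is convex and contains every quality. It is compact because the laws $P_0$ satisfying the moment bound form a weakly compact, uniformly integrable family, and the laws on $[-\infty,\infty]$ form a compact set.

For the upper bound, we may assume $0<v:=u+\alpha\le1$. Let $g$ clip the feedback to $[-J,J]$ with $J=2v^{-1/p}$. Every pair in the model satisfies
$$|Pg-\mu|\le b+2^pJ^{1-p}+2\alpha J\le b+6v^q,\qquad Pg^2\le2^pJ^{2-p}+\alpha J^2\le8v^{1-2/p}.$$
If $\Delta(P,P')\le u$, Cauchy–Schwarz then gives $\gamma_0\le b+6v^q+|\bar P(\phi g)|\le b+9v^q$.

For the lower bound, write $[y]$ for the point mass at $y$, and let $R_a^\pm=(1-a)[0]+a[\pm a^{-1/p}]$ for $a\in(0,1]$. These laws have $p$-th absolute moment $1$ and means $\pm a^q$.

- The law $[0]$ is allowed for both qualities $\pm b$, so $\omega(u)\ge b$.
- We have $\Delta(R_u^+,R_u^-)=u$, so $\omega(u)\ge u^q$.
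- For $\alpha>0$, contaminating $R_\alpha^\pm$ with $P_1=\alpha[0]+(1-\alpha)[\mp\alpha^{-1/p}]$ gives the same law for both signs. So $\omega(u)\ge\alpha^q$. $\square$

### 5.3 Proof of Proposition 1

Let $\Gamma=kd\ln(3T)$, $u=k\Gamma/T$ and $w=\max_i\omega_i(u)$. The claim is trivial if $u\ge1$, so assume $u<1$. Take scores $g_i$ from Lemma 2, and put $a=u/k^2$ and $\eta=u/(5kw)$.

Consider the policies that act greedily for parameters drawn from a $1/T$-net of the unit ball. There are at most $e^\Gamma$ of them. One of them, whose choice in round $t$ we denote by $j_t$, loses at most $2/T$ in every round.

Run exponential weights over these policies, and let $\varphi_{t,i}$ be the normalized weight of those recommending $i$. Play $\pi_{t,i}=(1-ka)\varphi_{t,i}+a$. Then multiply the weight of each policy that recommended $i$ by $e^{G_{t,i}}$, where
$$G_{t,i}=\psi\Big(\frac{\eta\,g_i(Y_t)\mathbf 1\{i_t=i\}}{\pi_{t,i}}\Big)+\frac a{\pi_{t,i}}.$$

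The argument of $\psi$ has conditional mean $\eta m_{t,i}$, where $m_{t,i}=P_{t,i}g_i$, and conditional second moment at most $a/\pi_{t,i}\le1$. Since $|\psi(y)-y|\le y^2$,
$$\eta m_{t,i}\le\mathbb E_tG_{t,i}\le\eta m_{t,i}+\frac{2a}{\pi_{t,i}},\qquad\mathbb E_tG_{t,i}^2\le\frac{4a}{\pi_{t,i}}.$$
We have $|G_{t,i}|\le2$, and $e^y\le1+y+2y^2$ on $[-2,2]$. Comparing one policy's weight with the total weight therefore gives
$$\sum_tG_{t,j_t}\le\Gamma+\sum_{t,i}\varphi_{t,i}\big(G_{t,i}+2G_{t,i}^2\big).$$
Take expectations and use $\varphi_{t,i}\le2\pi_{t,i}$:
$$\mathbb E\sum_t\Big(m_{t,j_t}-\sum_i\varphi_{t,i}m_{t,i}\Big)\le\frac{\Gamma+20kaT}\eta=105\,wT.$$
The bias of the scores adds at most $6wT$ to the regret. Playing $\pi_t$ in place of $\varphi_t$ adds at most $2kaT\le wT$, and the net adds at most $2\le2wT$. The expected regret is at most $114\,wT$. $\square$
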